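# Global Target Tracking by Memoryless Range-Only Feedback: a Parity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $n\ge2$ single-integrator vehicles in $\mathbb R^d$, $d\ge 2$, can track a target from every admissible initial state using only their current distances to it and their current relative positions. The feedback is time-invariant and memoryless, and the measurements are shared in a common frame. Each inter-vehicle distance must stay in a prescribed open interval, eventually with a uniform margin. We prove that tracking is possible exactly when $n>d$, or $d$ is even, or the intervals do not allow the vehicles to stand in a line. In these cases, for each $\beta<1$, a smooth law with unit speed limit ultimately keeps every target of speed at most $\beta$ within a fixed distance. In all other cases no law succeeds even with a stationary target, including discontinuous laws understood in Krasovskii's sense. Thus, when collisions are the only constraint, the smallest team has two vehicles in even dimension and $d+1$ in odd dimension. For locally Lipschitz laws we also settle the case without a common frame and, for two classes of teams, classify the formations that can be reached exactly.

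## I. Introduction

This paper studies collaborative target tracking by range-only feedback that has no estimator, no clock and no exceptional initial states. The starting point is the binocular controller of Chang et al. [1]. It steers two planar vehicles as one body into a prescribed triangle with the target, and it uses elliptic coordinates so that collinear positions need no special treatment. The vehicles must be told which side of their baseline the target is on, the target must drift slowly, and larger teams are left for future work. We ask for which teams, and in which dimensions, a singularity-free law of this kind exists without the side information.

Range-only tracking usually recovers the missing direction from past data. Shames et al. [2] combine an estimator with a persistently exciting motion, and Matveev et al. [3] use the range rate of a wheeled robot. Recent cooperative schemes excite their filters with oscillators [4]. In formation control, bipolar and bispherical coordinates remove reflection ambiguities by means of direction measurements, with almost global convergence [5], [6]. These works construct particular controllers. To our knowledge, no necessary and sufficient condition is known for global tracking by memoryless range-only feedback.

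Two difficulties have to be separated. The first is that the admissible configurations form a space with nontrivial topology. This is known to obstruct global convergence to an equilibrium [7], [8], but it does not prevent a team that measures the target position from staying near the target. The second is that $n\le d$ ranges do not determine that position. This alone is not fatal either, since the team can rotate. Our obstruction comes from the two together. It belongs to the family of degree arguments of Brockett [9] and, for discontinuous feedback, Ryan [10]. The closest result is due to Kvalheim and Koditschek [11]: near an attractor with nonzero Euler characteristic, the closed-loop field must take every small value. That principle underlies our case $n<d$. For $n=d$ the field can take every small value, and we use a cancellation between mirror images instead.

The paper makes three contributions.

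1. Theorem 1 gives a parity law for teams with a common frame and arbitrary interval constraints on their distances. Global tracking with a uniform margin fails exactly when $n\le d$, $d$ is odd and the vehicles are allowed to line up. Whenever it is possible for a stationary target, it is possible at every target-to-vehicle speed ratio below one. Two collision-avoiding vehicles suffice in the plane, whereas four are needed in space.
2. Theorem 2 gives the corresponding criterion for locally Lipschitz laws that use no common frame.
3. Theorem 3 treats locally uniform convergence to an exact formation under locally Lipschitz laws. If collisions are the only constraint, this is possible only for a pair in even dimension. If the constraints keep $n\le d$ vehicles affinely independent, the answer is governed by the existence of vector cross products.

## II. Preliminary and Problem Statement

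### A. Range-only tracking teams

Consider $n\ge2$ vehicles
$$\dot p_i=u_i,\qquad p_i,u_i\in\mathbb R^d,\quad d\ge2, \tag{1}$$
and a target with locally Lipschitz position $p_t$. Put $s_i=p_i-p_1$, $s=[s_2,\dots,s_n]\in\mathbb R^{d\times(n-1)}$ and $z=p_t-p_1$. Configurations carry the Frobenius norm. Given bounds $0\le l_{ij}<L_{ij}\le\infty$, let
$$\Omega=\{s:\ l_{ij}<\|s_i-s_j\|<L_{ij}\ \text{ for all } i<j\}.$$

**Assumption 1:** The set $\Omega$ is nonempty and $s(0)\in\Omega$.

The state is $x=(s,z)\in X=\Omega\times\mathbb R^d$, so the target may be anywhere. The team is *free* if all $l_{ij}=0$ and $L_{ij}=\infty$, which forbids only collisions. It is a *simplex team* if $n\le d$ and every $s\in\Omega$ has rank $n-1$. Every pair is a simplex team.

With $r_i=\|p_t-p_i\|$, the shared measurement is $h(x)=(s,r_1^2,\dots,r_n^2)$. It determines $s^Tz$, because
$$s_i^Tz=\tfrac12\left(r_1^2+\|s_i\|^2-r_i^2\right). \tag{2}$$

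A *law* is a locally bounded map $\kappa$ on $Y=h(X)$, applied as $(u_1,\dots,u_n)=\kappa(h(x))$. As in [1], the team is controlled jointly. We prescribe the translation velocity $v=u_1$ and the internal velocity $\dot s$, so that $u_i=v+\dot s_i$ and $\dot z=\dot p_t-v$.

For a stationary target the closed loop has the form $\dot x=\tilde F(h(x))$. Its solutions are the absolutely continuous curves in $X$ that satisfy the Krasovskii inclusion
$$\dot x\in\mathcal F(x):=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\{\tilde F(y):y\in Y,\ \|y-h(x)\|<\delta\}. \tag{3}$$

**Remark 1.** For a continuous law these are the ordinary solutions. For a discontinuous law, (3) accounts for sliding motions and arbitrarily small measurement errors.

### B. Team coordinates and a reference flow

A *line-up* is an ordering of the vehicles in which they can be placed along an oriented line while obeying all bounds. Let $\Lambda$ be the number of line-ups. A free team has $\Lambda=n!$.

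Call a smooth vector field *dissipative* if its trajectories exist for all $t\ge0$ and eventually stay in one fixed compact set. Define
$$\Phi(s)=\sum_{i<j}\phi_{ij}(\|s_i-s_j\|),\qquad \phi_{ij}(r)=r^2+\frac1{r-l_{ij}}+\frac1{L_{ij}-r},$$
where the last term is absent if $L_{ij}=\infty$. This function is smooth, proper, semialgebraic and invariant under $O(d)$. Its critical values form a semialgebraic set of measure zero, so they are finitely many. Let $a_*$ be the largest.

Let $J$ be block diagonal with blocks $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, followed by one zero entry if $d$ is odd. For $a>a_*$ set
$$g(s)=Js-\nabla\Phi(s),\qquad F_0(s,z)=(g(s),-z),\qquad O_a=\{\Phi<a,\ \|z\|<a\}. \tag{4}$$
The closure $N_a$ of $O_a$ is compact in $X$. We write $\deg(\cdot,O_a)$ for the Brouwer degree at the value $0$.

**Lemma 1.** The field $g$ is dissipative. The flow $\psi_t$ of $F_0$ maps $N_a$ into $O_a$ for all $t>0$, and maps any compact set into $O_a$ for all large $t$. If $d$ is even or $\Lambda=0$, then $g$ has no zeros. If $d$ is odd, then $\deg(-F_0,O_a)=\Lambda$.

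This is verified in Proof A of the Appendix.

A simplex team has convenient global coordinates. Let $m=n-1$, and let $\ell$ be the vector of inter-vehicle distances, ranging over the open box $\mathcal B$ given by the bounds. The cosine rule expresses the Gram matrix $s^Ts$ as a function $\Gamma(\ell)$. This matrix is positive definite somewhere in $\mathcal B$. It is nowhere both singular and positive semidefinite, since $\Omega$ would then contain a configuration of rank less than $m$. By connectedness it is positive definite throughout $\mathcal B$. Hence
$$s=E\,\Gamma(\ell)^{1/2},\qquad E\in V_m:=\{E\in\mathbb R^{d\times m}:E^TE=I\}, \tag{5}$$
is a diffeomorphism from $V_m\times\mathcal B$ onto $\Omega$.

If $n=d$, let $\nu(E)$ be the unit normal with $\det[E,\nu]=1$. Let $A$ generate the unit-speed rotation of the last two coordinates. Under the flow
$$\tfrac{d}{dt}[E,\nu]=[E,\nu]A \tag{6}$$
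the normal $\nu$ runs around a great circle, so it meets every hyperplane through the origin.

### C. Problem statement

**Problem 1 (Global tracking).** Find a law and a compact set $K\subset X$ such that every solution exists for all $t\ge0$ and eventually stays in $K$.

Compactness means that the team ends up within a fixed distance of the target and keeps a fixed margin from its spacing bounds.

**Problem 2 (Exact formation).** Given $(s^*,z^*)\in X$, let $\mathcal S=\{(Rs^*,Rz^*):R\in SO(d)\}$. Find a locally Lipschitz law under which, for a stationary target, all solutions exist for $t\ge0$ and approach $\mathcal S$, uniformly over compact sets of initial states.

As in [1], the formation may rotate but may not be reflected.

## III. Global Target Tracking

### A. Tracking control law

The team sweeps its baseline through the directions of space and slows the sweep when the baseline nearly points at the target. Fix $\beta\in[0,1)$ and choose $\varepsilon\in(0,\frac12)$ with
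$$\gamma:=(1-\varepsilon)(1-2\varepsilon)-\beta>0 .$$
A *sweeping pair* $(f,P)$ is defined by three conditions.

- (S1) $f$ is a dissipative vector field on $\Omega$.
- (S2) $P(s)=B(s)s^T$ for a smooth matrix $B$, and $P(s)$ is symmetric with $0\preceq P(s)\preceq I$.
- (S3) For every unit vector $w$, every trajectory of $f$ visits $U_w=\{s:w^TP(s)w>1-\varepsilon/2\}$.

By (2) and (S2), $P(s)z$ is a smooth function of the measurement. Multiplying $f$ by $\varepsilon/\sqrt{1+\|f\|^2}$ preserves its forward orbits, so we may assume $\|f\|\le\varepsilon$.

Let $C$ be the compact set provided by (S1). By continuity and compactness of $C\times S^{d-1}$, there are $T\ge\tau>0$ with the following property. For every unit $w$, each trajectory of $f$ that starts in $C$ lies in $U_w$ during a subinterval of $[0,T]$ of length $\tau$.

Put $W=2T/\gamma$ and $\mu_0=\tau/(2W)$. Choose a smooth $\mu:\mathbb R\to[\mu_0,1]$ that equals $1$ on $(-\infty,1-2\varepsilon]$ and $\mu_0$ on $[1-\varepsilon,\infty)$. With
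$$\rho=\sqrt{1+r_1^2},\qquad \bar z=z/\rho,\qquad \alpha=\bar z^TP(s)\bar z,$$
the control law is
$$\dot s=\mu(\alpha)f(s),\qquad v=(1-\varepsilon)P(s)\bar z. \tag{7}$$
We use only pairs in which $P=\theta\Pi$, where $\theta(s)\in[0,1]$ is smooth and $\Pi(s)$ is a smooth orthogonal projector, with either $\theta\equiv1$ or $\Pi\equiv I$. Then $\alpha$ equals $\|P\bar z\|^2$ or $\theta r_1^2/\rho^2$, respectively, so it too is a smooth function of the measurement. We include this form of $P$ in (S2).

**Lemma 2.** For a sweeping pair, the smooth law (7) satisfies $\|u_i\|\le1$ and solves Problem 1, with a single set $K$, for all targets with $\|\dot p_t\|\le\beta$.

**Proof.** We have $\|u_i\|\le(1-\varepsilon)+\varepsilon$. The configuration follows a trajectory of $f$ with internal time $\int_0^t\mu\,dt\ge\mu_0t$. Hence solutions exist for all time, and eventually $s(t)\in C$. Moreover,
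$$\dot\rho=\bar z^T(\dot p_t-v)\le\beta-(1-\varepsilon)\alpha,\qquad \alpha\ge0. \tag{8}$$

Consider a window $[t_0,t_0+W]$ with $s(t_0)\in C$. We have $\|\dot z\|\le2$, and the derivative of $z\mapsto\bar z$ has norm $1/\rho$. So there is $\rho_0>1$, depending only on $\varepsilon$ and $W$, such that $\rho(t_0)\ge\rho_0$ implies
$$\|\bar z(t)-w\|\le\varepsilon/4\ \text{ throughout the window},\qquad w=z(t_0)/\|z(t_0)\|.$$
In that case $|\alpha-w^TPw|\le\varepsilon/2$, and therefore $\mu(\alpha)=\mu_0$ whenever $s\in U_w$.

Crossing an internal time interval of length $\tau$ inside $U_w$ would then take real time $\tau/\mu_0>W$. The internal time thus advances by at most $T$ during the window. Since $\mu=1$ when $\alpha\le1-2\varepsilon$, this inequality holds for a total time of at most $T$. Integrating (8) gives
$$\rho(t_0+W)-\rho(t_0)\le\beta W-(1-\varepsilon)(1-2\varepsilon)(W-T)\le-\gamma W+T=-T.$$
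On any window $\rho$ grows by at most $2W$. Hence eventually $s\in C$ and $\rho\le\rho_0+4W$. ∎

Sweeping fields are supplied by the next lemma, proved in Proof B.

**Lemma 3.** Let $M$ be a connected manifold of dimension at least two that carries a dissipative field without zeros. For any nonempty open sets $U_1,\dots,U_q\subset M$, there is a dissipative field on $M$ each of whose trajectories visits every $U_j$.

### B. The parity law

We can now state the main result.

**Theorem 1.** For the vehicles (1) under Assumption 1, the following are equivalent.

(a) There are a law and a compact $K\subset X$ such that, for a stationary target, every maximal solution of (3) meets $K$.

(b) $n\ge d+1$, or $d$ is even, or $\Lambda=0$.

(c) For each $\beta\in[0,1)$ there are a smooth law with $\|u_i\|\le1$ and a compact $K\subset X$ that solve Problem 1 for all targets with $\|\dot p_t\|\le\beta$.

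**Proof.** Clearly (c) implies (a). Steps 1 and 2 show that (b) implies (c), for which it suffices by Lemma 2 to find a sweeping pair. Steps 3–5 show that (a) implies (b).

• *Step 1: $d$ is even or $\Lambda=0$.* Let $b=s_2/\|s_2\|$ and $P=bb^T$. Cover $S^{d-1}$ by finitely many open caps of diameter less than $\varepsilon/4$. Let $U_j$ be the set of configurations whose $b$ lies in the $j$th cap.

The semialgebraic set $\Omega$ has finitely many components. Each is invariant under the connected group $SO(d)$, so each meets every $U_j$. By Lemma 1, $g$ is dissipative and has no zeros. Applying Lemma 3 on each component gives a dissipative $f$ whose trajectories visit every $U_j$. If $w$ and $b$ lie in the same cap, then $(w^Tb)^2>(1-\varepsilon/4)^2>1-\varepsilon/2$. This proves (S3).

• *Step 2: $n\ge d+1$.* The configurations of rank $d$ form an open dense set $\Omega_0\subset\Omega$. The critical set of $\Phi$ is compact. A compactly supported perturbation therefore turns $\Phi$ into a proper Morse function $\Phi'$ with finitely many critical points. After composing with a diffeomorphism supported near these points, we may assume that they lie in $\Omega_0$.

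Let $f=-\nabla\Phi'$. Each trajectory converges to a critical point, so $f$ is dissipative. Choose a smooth $\theta:\Omega\to[0,1]$ that has compact support in $\Omega_0$ and equals $1$ near the critical points. Then $P=\theta I=\theta(ss^T)^{-1}ss^T$ satisfies (S2) and (S3).

• *Step 3: reduction to a smooth field.* Assume (a). Proof C yields $a>a_*$, $T_1>0$ and a field $F=\hat F\circ h$, with $\hat F$ smooth near $Y$, such that its flow $\varphi_t$ is defined on $N_a$ for all $t\ge0$ and
$$\varphi_t(N_a)\subset O_a\qquad\text{for all }t\ge T_1. \tag{9}$$
All degrees below are taken on $O_a$.

• *Step 4: the degree imposed by the constraints.* By (9), no point of $\partial O_a$ is an equilibrium or a periodic point of $F$. The maps $(\mathrm{id}-\varphi_t)/t$, extended by $-F$ at $t=0$, therefore have no zeros on $\partial O_a$. This gives the classical identity $\deg(-F)=\deg(\mathrm{id}-\varphi_{T_1})$; compare [12].

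By Lemma 1, choose $T_2>0$ so that $\psi_{T_2}$ maps the compact set $\bigcup_{0\le t\le T_1}\varphi_t(N_a)$ into $O_a$. Each of the maps
$$\psi_t\circ\varphi_{T_1}\quad(0\le t\le T_2),\qquad \psi_{T_2}\circ\varphi_t\quad(0\le t\le T_1)$$
sends $N_a$ into $O_a$, and so has no fixed point on $\partial O_a$. Thus $\deg(\mathrm{id}-\varphi_{T_1})=\deg(\mathrm{id}-\psi_{T_2})$. The first argument, applied to $F_0$, shows that the latter equals $\deg(-F_0)$. For odd $d$, Lemma 1 now gives
$$\deg(-F)=\Lambda. \tag{10}$$

• *Step 5: the degree imposed by the sensors.* Let $n\le d$. By Sard's theorem, choose a regular value $w$ of $-F$ with $\|w\|<\min_{\partial O_a}\|F\|$. The degree is the sum of the signs of the Jacobian determinants of $-F$ at the preimages of $w$ in $O_a$.

Since $F$ factors through $h$, the matrix $Dh$ has rank $nd$ at each preimage. On the other hand,
$$\operatorname{rank}Dh=(n-1)d+\operatorname{rank}[z,s_2,\dots,s_n].$$
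If $n<d$, there are therefore no preimages, and the degree is zero.

If $n=d$, the vectors $z,s_2,\dots,s_n$ form a basis at each preimage. On the open set where they do, let $\iota$ fix $s$ and reflect $z$ in the hyperplane spanned by the columns of $s$. This is a smooth involution without fixed points. It preserves $h$ and $O_a$, and its block triangular Jacobian has determinant $-1$. Since $F\circ\iota=F$, the preimages come in pairs of opposite sign. The degree is again zero.

So if $n\le d$ and $d$ is odd, (10) forces $\Lambda=0$. This is (b). ∎

**Remark 2.** For a single vehicle, $\Omega$ is a point and $-F_0(z)=z$ has degree one. Steps 3–5 then rule out (a) for every $d\ge2$. Hence *the smallest free team that solves Problem 1 has two vehicles when $d$ is even and $d+1$ vehicles when $d$ is odd.* For a free team, rescaling space and time by the same factor makes the ultimate tracking radius in (c) as small as desired.

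**Remark 3.** The obstruction depends on the sensing. If $z$ were measured, $\dot s=g(s)$ and $v=z$ would satisfy (a) for every team. With ranges alone, suppose that (b) fails and that a law eventually confines $s$ to a fixed compact subset of $\Omega$. Then, for every radius, there is a solution along which no vehicle ever comes within that radius of a stationary target.

**Remark 4.** The obstruction survives extra measured states $\zeta\in\mathbb R^q$, such as vehicle velocities or filter states, provided that all initial values of $\zeta$ are allowed and $K$ is compact in $X\times\mathbb R^q$. Append $\zeta$ to $h$, append $-\zeta$ to $F_0$, add the condition $\|\zeta\|<a$ to $O_a$, and repeat Steps 3–5. The argument does not apply to clocks or to circle-valued states such as an oscillator phase.

### C. Tracking without a common frame

A law is *frame-free* if replacing $s$ by $Rs$, with the same ranges, replaces each $u_i$ by $Ru_i$, for all $R\in SO(d)$. Such a law can be evaluated in any right-handed frame.

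**Theorem 2.** If every $s\in\Omega$ has rank at least $d-1$, then statement (c) holds with a frame-free law. Otherwise no locally Lipschitz frame-free law satisfies (a). For a free team, the first case occurs exactly when $d=2$.

**Proof.** Suppose that the columns of some $s\in\Omega$ lie in a subspace $\mathcal L$ of dimension $d-2$. The rotation by $\pi$ in $\mathcal L^\perp$ fixes every such configuration. A frame-free law therefore has all $u_i\in\mathcal L$ there. By uniqueness of solutions the columns stay in $\mathcal L$, and the component of $z$ in $\mathcal L^\perp$ is constant. This component can be arbitrarily large, so (a) fails.

Now suppose that all ranks are at least $d-1$, so that $n\ge d$. The law (7) is frame-free if $f(Rs)=Rf(s)$ and $P(Rs)=RP(s)R^T$.

If $n=d$, the team is a simplex team. Fix $\ell^*\in\mathcal B$, define $f$ by (6) and $\dot\ell=\ell^*-\ell$, and take $P=EE^T=s\Gamma^{-1}s^T$. Condition (S3) holds because $\nu$ meets $w^\perp$.

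If $n>d$, the group $SO(d)$ acts freely on $\Omega$. The quotient is a Riemannian manifold, and $\Phi$ descends to a proper function on it with compact critical set. Choose $\Phi'$ and $\theta$ on the quotient as in Step 2 above, and pull them back to $\Omega$. The resulting gradient field projects to the gradient field on the quotient, so it gives a sweeping pair with the required symmetry. ∎

### D. Tracking with an exact formation

We use the following theorem of Eckmann and Whitehead [13], [14]. For $1\le m\le d-1$, a continuous map $\nu:V_m\to S^{d-1}$ with $E^T\nu(E)=0$ exists if and only if
$$m=d-1,\quad\text{or}\quad m=1\text{ and }d\text{ is even},\quad\text{or}\quad(m,d)\in\{(2,7),(3,8)\}. \tag{11}$$
In these cases $\nu$ can be taken to be a multilinear vector cross product [15], and is then smooth.

**Theorem 3.** Let $(s^*,z^*)\in X$.

(i) For a free team with $n\ge3$, Problem 2 has no solution.

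(ii) For a simplex team with $z^*$ in the column space of $s^*$, Problem 2 is solvable if and only if $n\ge3$ or $d$ is even.

(iii) For a simplex team with $z^*$ outside that space, Problem 2 is solvable if and only if $n=d$, or $n=2$ and $d$ is even, or $(n,d)\in\{(3,7),(4,8)\}$.

In the solvable cases, each gain $\lambda>0$ gives a smooth law, not subject to a speed limit, for which the error $e$ in (13) satisfies
$$\|e(t)\|\le c_1\exp(-c_2\lambda t)\|e(0)\|+\frac{c_1}{c_2\lambda}\|\dot p_t\|_\infty \tag{12}$$
for every initial state and target motion. The constants $c_1,c_2>0$ depend only on $n$ and $d$. For $n=d$ the law is frame-free.

**Proof.**

• *Step 1: free teams.* For $w\in S^{d-1}$, start with $p_1=p_t=0$ and $p_3=w$, and with the other vehicles at fixed distinct points outside the closed unit ball. Let $b_i^t(w)$ be the value of $s_i/\|s_i\|$ at time $t$. Since no collision occurs, the maps $b_2^t,b_3^t:S^{d-1}\to S^{d-1}$ keep their initial degrees, which are $0$ and $1$.

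Under a solution of Problem 2, $(b_2^t)^Tb_3^t$ converges uniformly to a constant. For large $t$ it therefore omits one of the values $\pm1$. Then $b_3^t$ is homotopic to $b_2^t$ or to $-b_2^t$, and has degree zero. This contradiction proves (i).

• *Step 2: necessity for simplex teams.* A pair has $\Lambda=2$, and a solution of Problem 2 satisfies (a). Theorem 1 thus excludes $n=2$ with $d$ odd.

In case (iii), start from $s=E_0\Gamma(\ell^*)^{1/2}$ and $z=0$, where $E_0$ ranges over the compact set $V_m$ and $\ell^*$ lists the distances of $s^*$. At some large time $t$, the vector $z(t)$ has a nonzero component normal to $E(t)$ for every $E_0$. Normalizing this component lifts the map $E_0\mapsto E(t)$ to the sphere bundle $V_{m+1}\to V_m$. The flow is a homotopy between this map and the identity. By homotopy lifting the bundle has a section, so (11) holds.

• *Step 3: the control law.* Write $s^*=E^*\Gamma(\ell^*)^{1/2}$ and $z^*=E^*x_t^*+y_t^*\nu^*$, where $\nu^*$ is a unit normal to $E^*$. If $n=d$, take $\nu^*=\nu(E^*)$ and allow $y_t^*$ either sign. Define
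$$\sigma(E)=Ex_t^*+y_t^*\nu(E),\qquad e=(\ell-\ell^*,\,e_z),\qquad e_z=z-\sigma(E). \tag{13}$$
In case (ii), $y_t^*=0$ and no normal is needed. If $e=0$ then $x\in\mathcal S$, because $SO(d)$ is transitive on orthonormal frames of fewer than $d$ vectors and on positive orthonormal bases.

We next choose a field $f$ on $V_m$ such that, for each unit $w$, $E^Tw$ is not identically zero along any trajectory. For $n=d$, use (6). For $n<d$, the manifold $V_m$ is compact, connected and of dimension at least two. The field $E\mapsto JE$ has no zeros unless $m=1$ and $d$ is odd. Apply Lemma 3, with $U_j$ the set of frames whose first column is within $1/(2\sqrt d)$ of the $j$th coordinate vector. Every unit $w$ has a coordinate of modulus at least $1/\sqrt d$, and $E^Tw\ne0$ on the corresponding $U_j$.

In the coordinates (5), the law is
$$\dot\ell=\lambda(\ell^*-\ell),\qquad \dot E=\lambda f(E),\qquad v=\lambda\left[EE^T(z-\sigma(E))-D\sigma(E)f(E)\right]. \tag{14}$$
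It depends on $z$ only through $E^Tz=\Gamma^{-1/2}s^Tz$, which is given by (2). The convex box $\mathcal B$ is invariant, and for $n=d$ every term commutes with rotations. Substitution gives
$$\dot e_z=-\lambda EE^Te_z+\dot p_t. \tag{15}$$

• *Step 4: convergence.* We use the standard persistence of excitation argument [16]. First take $\lambda=1$ and $\dot p_t=0$. By compactness of $V_m\times S^{d-1}$, there are $T_0,\delta>0$ with $\int_0^{T_0}\|E^Tw\|^2dt\ge\delta\|w\|^2$ along all trajectories. Put
$$I_0=\int_0^{T_0}\|E^Te_z\|^2dt=\tfrac12\left(\|e_z(0)\|^2-\|e_z(T_0)\|^2\right).$$
On $[0,T_0]$ we have $\|e_z(t)-e_z(0)\|\le\sqrt{T_0I_0}$. The triangle inequality in $L^2$ then gives $\sqrt\delta\,\|e_z(0)\|\le(1+T_0)\sqrt{I_0}$, so
$$\|e_z(T_0)\|^2\le\left(1-\frac{2\delta}{(1+T_0)^2}\right)\|e_z(0)\|^2.$$
Since $\|e_z\|$ is nonincreasing, the unforced equation is uniformly exponentially stable. The motion $E(t)$ depends on neither the target nor the formation. Rescaling time and applying variation of constants to (15) proves (12). With $\dot p_t=0$, this gives the convergence required in Problem 2. ∎

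**Remark 5.** Step 1 and the section argument in Step 2 do not use the sensing restriction, so those obstructions hold even if the target position is known. For $n=d$ in case (iii), the closed loop can have no equilibrium, because the mirror image of an equilibrium in $\mathcal S$ would be an equilibrium outside $\mathcal S$. The team must therefore keep moving once the side information of [1] is withdrawn.

## IV. Results and Discussions

This section works out the physical cases in closed form.

### A. A pair in the plane

Let $c$ be half the baseline and $b$ its direction. In the frame $(b,Jb)$ at the midpoint, the elliptic coordinates of [1] give the target position as
$$x_t=c\cosh\xi\cos\eta=\frac{r_1^2-r_2^2}{4c},\qquad y_t=c\sinh\xi\sin\eta .$$
The sign of $y_t$ is not measured. Written about the midpoint, with a separate rotation gain $\omega\ne0$, the construction (14) becomes
$$u_{1,2}=\left[\lambda(x_t-x_t^*)+\omega y_t^*\right]b-\omega x_t^*Jb\ \mp\ \left[\lambda(c^*-c)b+\omega cJb\right].$$
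For a stationary target the error dynamics are exactly linear:
$$\dot c=\lambda(c^*-c),\qquad \frac d{dt}\begin{bmatrix}x_t-x_t^*\\y_t-y_t^*\end{bmatrix}=\begin{bmatrix}-\lambda&\omega\\-\omega&0\end{bmatrix}\begin{bmatrix}x_t-x_t^*\\y_t-y_t^*\end{bmatrix}.$$
The matrix has trace $-\lambda$ and determinant $\omega^2$. Every prescribed triangle, including a collinear one, is thus reached exponentially and with the correct orientation from every initial state.

### B. Pairs and triples in space

In $\mathbb R^3$, a natural analogue turns the baseline about the vertical axis and translates the pair along it. This law fails when the baseline starts vertical, since a horizontal offset of the target is then never reduced. The two vertical directions correspond to the two line-ups. By Theorem 1, no redesign succeeds from all initial states.

For three vehicles with common bounds $l<\|p_i-p_j\|<L$, a line-up exists exactly when $L>2l$. Problem 1 is therefore solvable if and only if $L\le2l$. In that range, (14) reaches every admissible formation without a common frame. In the body frame $[E,\nu]$, equation (15) has the constant matrix $-\lambda(A+\operatorname{diag}(1,1,0))$, with eigenvalues $-\lambda$ and $\lambda(-1\pm\mathrm i\sqrt3)/2$.

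| Team | Global tracking | Exact formations |
|---|---|---|
| Pair in $\mathbb R^2$ | yes | all |
| Free team in $\mathbb R^2$, $n\ge3$ | yes | none |
| Pair in $\mathbb R^3$ | no | none |
| Triple in $\mathbb R^3$, $L>2l$ | no | none |
| Triple in $\mathbb R^3$, $L\le2l$ | yes | all |
| Free team in $\mathbb R^3$, $n\ge4$ | yes, with a common frame | none |

## V. Concluding Remarks

We have characterized the teams that can track a target globally, with a uniform spacing margin, by memoryless range-only feedback. In a common frame the only obstruction arises when $n\le d$, the dimension is odd and the vehicles may line up. Outside that case, any speed advantage suffices. The results also show that binocular tracking is special: among free teams, only a pair in even dimension can reach an exact formation in the sense of Problem 2.

The negative results do not exclude almost global, time-varying or hybrid laws. Two questions remain open here. One is the classification of exact formations for teams that are neither free nor simplex teams. The other is whether the positive results persist when each vehicle knows only its own range.

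## VI. Appendix

**Proof A** (Lemma 1). Rotation invariance gives $\langle\nabla\Phi(s),Js\rangle=0$. Along $g$ we therefore have $\dot\Phi=-\|\nabla\Phi\|^2$. Since $\Phi$ is proper and has no critical value above $a_*$, the field $g$ is dissipative and the claims about $\psi_t$ follow.

By the same orthogonality, $g(s)=0$ if and only if $Js=0$ and $\nabla\Phi(s)=0$. For even $d$, $Js=0$ is impossible in $\Omega$. For odd $d$, it means that all $s_i$ lie on the last coordinate axis. These configurations form $\Lambda$ convex cells, open in a subspace of dimension $n-1$, with one cell for each line-up.

On a cell the distances are linear functions and $\phi_{ij}''\ge2$. The restriction of $\Phi$ is thus proper with positive definite Hessian $H_\parallel$, and has exactly one critical point. The full gradient is directed along the axis at such configurations, so this point is a zero of $g$.

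At this zero the Hessian of $\Phi$ is $H_\parallel\oplus(H_\perp\otimes I_{d-1})$ with $H_\perp$ symmetric. Let $J'$ be the nonsingular part of $J$. Then
$$-Dg=H_\parallel\oplus\left(H_\perp\otimes I_{d-1}-I_{n-1}\otimes J'\right).$$
If $\lambda_1,\dots,\lambda_{n-1}$ are the eigenvalues of $H_\perp$, its determinant is
$$\det H_\parallel\prod_{k=1}^{n-1}(\lambda_k^2+1)^{(d-1)/2}>0.$$
Hence $-F_0$ has exactly $\Lambda$ zeros, all in $O_a$ and all of index $+1$. ∎

**Proof B** (Lemma 3). The argument combines Wilson's disjoint transversals [17] with conjugation of the flow, in the spirit of Fathi and Herman [18]. Let $g$ be the given field, $\psi$ its flow and $C$ a compact set that all trajectories enter.

Each point of $C$ is the center of a closed disc $D$ of codimension one, transversal to $g$, such that $(y,t)\mapsto\psi_t(y)$ embeds $D\times[-\delta,2\delta]$ for some $\delta>0$. Let $D'$ be a smaller concentric closed disc. Finitely many boxes $\psi_{(-\delta,\delta)}(D')$ cover $C$. List each box $q$ times, once with each label $1,\dots,q$.

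We process the list while building a finite family of disjoint, labeled, closed transversal discs. Let $Z$ be the union of those already built, and consider the next box. For $y\in D'$, transversality implies that only finitely many $t\in[\delta,2\delta]$ satisfy $\psi_t(y)\in Z$. So there are a closed disc $D_y\subset D$ with $y$ in its interior and a nonempty open interval $I_y\subset[\delta,2\delta]$ such that $\psi_t(D_y)$ misses $Z$ for all $t\in I_y$.

Cover $D'$ by finitely many $D_y$ and choose distinct times $t_y\in I_y$. Add the discs $\psi_{t_y}(D_y)$ to the family, with the label of the box. They are disjoint from $Z$ and from one another, and every trajectory through the box later meets one of them. At the end of the process, every forward trajectory meets a disc of every label.

On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on tuples of distinct points of any fixed length [19]. Choose such a map $H_2$ that sends the center of each disc with label $j$ into $U_j$. The discs have pairwise disjoint flow-box neighborhoods. A diffeomorphism $H_1$, compactly supported in their union, can therefore shrink each disc toward its center until it lies in the corresponding $H_2^{-1}(U_j)$. The push-forward of $g$ by $H_2\circ H_1$ is dissipative, and its trajectories visit every $U_j$. ∎

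**Proof C** (Step 3 of Theorem 1). The map $\mathcal F$ in (3) is upper semicontinuous with nonempty compact convex values. A maximal solution with finite lifetime would eventually leave $K$ for good, and its tail would violate (a). So all maximal solutions exist for $t\ge0$. Applying (a) to their tails shows that each meets $K$ at some time $t\ge1$. Fix $a_0>a_*$ with $K\subset O_{a_0}$.

For $\delta>0$, take a smooth locally finite partition of unity $\{\chi_k\}$ on the $\delta$-neighborhood of $Y$, subordinate to balls of radius $\delta$ with centers $y_k\in Y$. Put
$$F^\delta(x)=\sum_k\chi_k(h(x))\,\tilde F(y_k).$$
This field factors smoothly through $h$. Its value is a convex combination of values of $\tilde F$ at points within $\delta$ of $h(x)$. In particular, these fields are uniformly bounded on each compact set for small $\delta$.

Suppose $\delta_j\to0$, and take trajectories of $F^{\delta_j}$ whose initial points lie in a fixed compact set. By the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions [20, Sec. 1.4], a subsequence converges to a maximal solution of (3), uniformly on compact subintervals of its domain.

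We claim that every compact $C\subset X$ admits an integer $j(C)$ with the following property. For $\delta<1/j(C)$, each trajectory of $F^\delta$ from $C$ lies in $N_{a_0}$ at some time in $[1,j(C)]$, and stays in $N_{j(C)}$ until then. If not, choose a violating trajectory for every large integer $j$ and pass to a limit as above. The limit lies in $K\subset O_{a_0}$ at some time $t^*\ge1$. Uniform convergence on $[0,t^*]$ contradicts the choice of trajectories.

Let $j_0=j(N_{a_0})$, $a=\max\{a_0,j_0\}+1$ and $T_1=j(N_a)$. Take $F=F^\delta$ with $\delta<\min\{1/j_0,1/T_1\}$. Repeated use of the claim shows that trajectories from $N_{a_0}$ remain in $N_{j_0}\subset O_a$ forever. Trajectories from $N_a$ reach $N_{a_0}$ by time $T_1$. This proves (9). ∎
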